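# THE MEMORY COST OF DROPPING STATIONARITY IN RECURSIVE M-ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the exponent of the memory that a one-pass m-estimator needs in order to match the root-$n$ accuracy of the off-line estimator when the data are only asymptotically stationary. The observations are bounded and uniformly mixing, with bounded densities converging in $L_2$ at rate $t^{-b}$. The measurement function has $k$ parameters, $s\ge2$ continuous derivatives and a strongly monotone limiting mean. The sample size is known, and computation and random numbers are free. Polylogarithmic memory suffices if $b\ge 1/(2s+2)$. Below this threshold the worst-case requirement is $n^{\kappa+o(1)}$ bits for an explicit $\kappa>0$. The lower bound holds in a fixed nonlinear regression model with independent observations and a single break of order $n^{-b}$ in the sample. In this range it rules out root-$n$ accuracy for projected Lipschitz Robbins-Monro recursions with learning rate $1/(t+1)$, whatever their dimension.

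## 1. INTRODUCTION

The off-line m-estimator $\tilde\theta_n$ solves $\sum_{t\le n}\psi(Z_t,\theta)=0$. When the observations are heterogeneous, its natural target is the solution $\theta_n^*$ of

$$\sum_{t\le n}E\psi(Z_t,\theta)=0. \tag{1.1}$$

It estimates $\theta_n^*$ at rate $n^{-1/2}$ without stationarity (Gallant and White, 1988). The Robbins-Monro (RM) algorithm avoids storing the sample, and one would like it to have the same property.

Kuan and White (1990) (KW) prove consistency of RM estimators for dependent data when $E\psi(Z_t,\theta)$ merely converges. For their root-$n$ results they add stationarity, which they present as a simplification of the analysis. We show that it can be relaxed only so far. If the distribution of the data settles down too slowly, root-$n$ accuracy for $\theta_n^*$ is out of reach of every one-pass procedure with a small memory.

Suppose that $\theta\in\mathbb R^k$, that $\psi$ has $s$ derivatives, and that the density of $Z_t$ is within order $t^{-b}$ of its limit. Put $\Delta=\max\{0,1-2(s+1)b\}$ and

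$$\kappa=\max\left\{\frac{k\Delta}{k+2s},\ \ (k-2s)\min\Big(\frac1k,\frac{\Delta}{2s}\Big)-2sb\right\}. \tag{1.2}$$

Under the boundedness, mixing and monotonicity conditions of Section 2, $n^\kappa$ bits suffice up to logarithmic factors. For one fixed regression model, no smaller power of $n$ suffices. For $s=2$, which corresponds to the smoothness in KW's normality result for regression, the critical rate is $t^{-1/6}$.

For i.i.d. data, one pass and a few registers match the off-line estimator (Polyak and Juditsky, 1992; Frostig, Ge, Kakade and Sidford, 2015). For arbitrary streams, Huggins, Adams and Broderick (2017) use polynomial summaries, and Andoni, Burns, Li, Mahabadi and Woodruff (2020) prove memory lower bounds for support vector machines by reduction from indexing. The closest sharp exponents that we know are those of Li, Lin and Woodruff (2023) for evaluating $\ell_p$ losses in fixed dimension. Following Matoušek (1996), they combine exact local summaries with sampling. We use these ideas, and the first term of (1.2) is an analogue of their exponent.

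Our problem lies between the i.i.d. and the arbitrary stream, and it has two features that neither has. First, late observations resemble early ones, so they can partly replace what has been forgotten. Our estimator exploits this to reach the threshold $1/(2s+2)$. Second, the difference between early and late observations is a weak signal in sampling noise, and memory is needed just to find it. This produces the second term of (1.2), whose necessity rests on a memory-sample inequality for orthogonal features (Proposition 3.2).

Section 2 gives the conditions and the upper bound. Section 3 gives the matching lower bound for nonlinear least squares and its consequence for RM algorithms. Section 4 treats feedforward networks, and Section 5 concludes. Proofs are collected in the appendix.

## 2. ONE-PASS M-ESTIMATION WITH HETEROGENEOUS OBSERVATIONS

**DEFINITION 2.1:** An *$m$-bit estimator* for sample size $n$ has states $W_t\in\{0,1\}^m$, with $W_0$ fixed and

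$$W_t=U_t(W_{t-1},Z_t,\omega),\qquad \hat\theta_n=V(W_n,\omega).$$

Here $\omega$ is a random seed independent of the data. The maps $U_t$ and $V$ are arbitrary measurable functions. They may depend on $n$, on the model, and on the constants $b$ and $K$ below.

Thus only the information carried from one observation to the next is charged.

**ASSUMPTION A.1:** $\Theta=[-1,1]^k$, $\mathcal Z$ is a compact cube in a Euclidean space, and $\mu$ is a known probability measure on $\mathcal Z$. For an integer $s\ge2$, the $\mathbb R^k$-valued function $\psi$ is $s$ times continuously differentiable on a neighborhood of $\mathcal Z\times\Theta$.

We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $|\cdot|$ for the Euclidean norm.

**ASSUMPTION A.2:** For constants $b>0$ and $K<\infty$:

(a) The uniform mixing coefficients of $\{Z_t\}$ satisfy $\sum_{l\ge1}\phi_l^{1/2}\le K$.

(b) $Z_t$ has a $\mu$-density $p_t\le K$, and $\|p_t-p\|\le Kt^{-b}$ for some density $p$.

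(c) $\Psi(\theta)=\int\psi(z,\theta)p(z)\,d\mu(z)$ has a zero $\theta^*\in[-\frac12,\frac12]^k$, and for all $\theta_1,\theta_2\in\Theta$,

$$(\theta_1-\theta_2)'(\Psi(\theta_1)-\Psi(\theta_2))\le-|\theta_1-\theta_2|^2/K.$$

The densities are unknown. Part (b) is a quantitative strengthening of KW's asymptotic mean stationarity. Part (c) excludes multiple roots, so that global search plays no part in the memory requirement.

**THEOREM 2.2:** Suppose Assumptions A.1 and A.2 hold, and let $\kappa$ be given by (1.2). The following statements hold uniformly over the processes satisfying A.2.

(a) For large $n$, $\theta_n^*$ exists and is unique. With probability tending to one the same is true of $\tilde\theta_n$, and

$$\sqrt n(\tilde\theta_n-\theta_n^*)=-[\nabla\Psi(\theta^*)]^{-1}n^{-1/2}\sum_{t\le n}\psi(Z_t,\theta_n^*)+o_P(1)=O_P(1).$$

(b) For a constant $C$ and all large $n$, there is an estimator with at most $n^\kappa(\log n)^C$ bits such that $\sqrt n(\hat\theta_n-\tilde\theta_n)\to0$ in probability.

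Part (a) is standard. By part (b), every limit distribution of $\sqrt n(\tilde\theta_n-\theta^*_n)$ is inherited by $\sqrt n(\hat\theta_n-\theta^*_n)$. The memory is polylogarithmic when $b\ge1/(2s+2)$, since then $\kappa=0$.

The estimator divides the sample into blocks and confines $\tilde\theta_n$ to a shrinking region. The fine structure of $\psi(z,\cdot)$ is recorded exactly only in late blocks, when the region has become small. Its average over an earlier block is recovered from compressed differences between successive blocks.

## 3. LOWER BOUNDS FOR RECURSIVE NONLINEAR LEAST SQUARES

For a regression model $f(x,\delta)$ we take $Z_t=(Y_t,X_t)$, $\theta=\delta$ and

$$\psi(Z_t,\delta)=\nabla_\delta f(X_t,\delta)[Y_t-f(X_t,\delta)].$$

Under our conditions, the solution $\delta_n^*$ of (1.1) minimizes the mean squared error averaged over the sample period. One model serves for every $b$ and $n$.

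**ASSUMPTION B.1:** The regressor is $x=(w,x_0,v)$, and

$$f(x,\delta)=w'\delta+F(x_0+v'\delta),\qquad F(y)=\sum_{l\ge1}a_l\frac{\sin(2\pi2^ly)}{2\pi2^l},\qquad a_l=l^{-2}2^{-ls}.$$

**ASSUMPTION B.2:** The $Z_t$ are independent, $X_t$ is uniform on $\{-1,1\}^k\times[0,1]\times[1,2]^k$, and $Y_t\in\{-1,1\}$. Further, $E(Y_t\mid X_t)=g_t(X_t)$ with $\sup|g_t|\le2kt^{-b}$.

The function $F$ has $s+1$ continuous derivatives, so A.1 holds. Let $\mu$ be the law of $Z_t$ when $g_t=0$. Then $p_t=1+yg_t(x)$ and $p=1$. Because $Ef(X_t,\delta)^2$ equals $|\delta|^2$ plus a constant, $\Psi(\delta)=-\delta$. Hence A.2 holds with $K=2k$. KW's Assumptions C.1-C.3 and D.3 hold as well.

**THEOREM 3.1:** Let $k\ge1$, $s\ge2$, $0<b<1/(2s+2)$ and $0<\kappa'<\kappa$, and let B.1 hold. There is $\eta>0$ with the following property. For all large $n$ and every estimator with at most $n^{\kappa'}$ bits, some process satisfying B.2 gives

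$$P\big(|\hat\delta_n-\delta_n^*|\ge n^{-1/2+\eta}\big)\ge1/16.$$

The process can be taken i.i.d. on each half of the sample, with $\sup|g_t|\le2kn^{-b}$ for all $t$.

Theorems 2.2 and 3.1 identify $\kappa$ as the exact worst-case exponent. The lower bound holds even though the design and the limiting distribution are known.

For $s=2$ and $b<1/6$ the exponent is

$$\kappa=\max\left\{\frac{k(1-6b)}{k+4},\ \ (k-4)\min\Big(\frac1k,\frac{1-6b}4\Big)-4b\right\}.$$

Comparison at the kink $1-6b=4/k$ shows that the second term is the larger for some $b$ exactly when $k\ge14$. As $k\to\infty$ with $b<1/6$ fixed, $\kappa\to1-4b$. In this limit the exponent jumps from $0$ to $1/3$ at the threshold.

The second term comes from the following result. It limits what a small memory can retain about a weak signal whose location is disclosed only afterwards.

**PROPOSITION 3.2:** Let $(Y_t,X_t)$, $t\le n$, be i.i.d., with $Y_t\in\{-1,1\}$ and a fixed law for $X_t$. Let $\chi_1,\dots,\chi_N$ satisfy $|\chi_i|\le1$ and

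$$E\Big(\sum_ic_i\chi_i(X_t)\Big)^2\le\sum_ic_i^2\qquad\text{for all }c\in\mathbb R^N.$$

Let $E(Y_t\mid X_t)$ equal $0$ under $P_0$ and $\gamma\chi_i(X_t)$ under $P_i$, where $\gamma>0$. Suppose that $n$ exceeds an absolute constant, $N\le n$, $m\ge\log n$, and

$$\gamma^2m\le\frac{N}{n\log^6n}. \tag{3.1}$$

For an $m$-bit estimator with a fixed seed, let $d_i$ be the total variation distance between the laws of $W_n$ under $P_i$ and $P_0$. Then $N^{-1}\sum_id_i\le1/5$.

For independent features this is essentially the hide-and-seek bound of Shamir (2014). Dagan and Shamir (2018) allow dependent features when the signal is sufficiently small relative to the dimension. For noisy parities and related problems, Garg, Kothari, Liu and Raz (2021) obtain memory bounds proportional to $\gamma^{-2}$ for sample sizes up to a small power of $N$. We need the exact power of $N$, assuming only an orthogonality bound.

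The proof truncates likelihood ratios of memory states. Such truncation goes back to Raz (2017), and it also appears in the testing framework of the preprint *Memory-Sample Tradeoffs in High-Dimensional Statistics* (2027). We control the truncated mass by a dyadic decomposition of time and an adaptive, one-sided restricted isometry bound. The latter uses Maurey's sampling argument, as in Rudelson and Vershynin (2008).

We return to RM algorithms. Consider

$$\vartheta_{t+1}=\pi\big[\vartheta_t+(t+1)^{-1}H_t(Z_t,\vartheta_t)\big],\qquad\hat\delta_n=G(\vartheta_{n+1}). \tag{3.2}$$

Here $\pi$ is the nearest-point projection onto a compact convex set of any finite dimension, and $\vartheta_1$ is a fixed point of that set. The maps $G$ and $H_t(z,\cdot)$ are Lipschitz, uniformly in $t$ and $z$. With this choice of projection, KW's simple, quick and modified algorithms with learning rate $(t+1)^{-1}$ all have the form (3.2).

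**COROLLARY 3.3:** Under the conditions of Theorem 3.1, let $\{\hat\delta_n\}$ be given by (3.2), or by any sequence of estimators with at most $n^{\kappa'}$ bits for large $n$. Then there are $\eta>0$ and a single process satisfying B.2 such that $P(|\hat\delta_n-\delta_n^*|\ge n^{-1/2+\eta})\ge1/16$ for infinitely many $n$.

For this process $\sqrt n(\hat\delta_n-\delta_n^*)$ is not tight, although its off-line counterpart is. Adding finitely many auxiliary statistics to (3.2) cannot repair this.

## 4. NEURAL NETWORK LEARNING

Consider the single hidden layer network

$$f(x,\delta)=\beta_0+\sum_{j=1}^q\beta_jF(\gamma_{j0}+x'\gamma_j), \tag{4.1}$$

with bounded data and weights in a cube, rescaled to $\Theta$. Assumption A.2(c) holds on a sufficiently small cube centered at a nondegenerate local minimum of the limiting mean squared error.

**COROLLARY 4.1:** Suppose that A.2 holds for (4.1) with a known $\mu$, that $F$ has $s+1\ge3$ continuous derivatives, and that $b\ge1/(2s+2)$. Then an estimator with polylogarithmic memory is within $o_P(n^{-1/2})$ of the off-line least squares weights.

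The four derivatives in KW's Assumption F.1 therefore accommodate $b\ge1/8$. The logistic activation accommodates every $b>0$. We do not claim a matching lower bound for any particular network (4.1).

## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

Under Assumptions A.1 and A.2, one-pass estimation can match off-line estimation with polylogarithmic memory when $b\ge1/(2s+2)$. For slower convergence the worst-case memory is polynomial, with exponent (1.2).

Our upper bound uses bounded, uniformly mixing data, and it ignores computing time. It would be useful to have a fast version, and one valid under near epoch dependence. We have not determined the logarithmic factors, or the exponent when several passes are allowed.

## MATHEMATICAL APPENDIX

Throughout, $n$ is large. Constants $C$ and $c>0$ depend only on the model, $b$, $K$ and fixed exponents, and in the proof of Proposition 3.2 they are absolute. We write $A\asymp B$ if $cB\le A\le CB$, and $A\lesssim B$ if $A\le B(\log n)^C$. For an interval $B$ of integers, let $P_Bg=|B|^{-1}\sum_{t\in B}g(Z_t)$. Put $S_t(\theta)=P_{(0,t]}\psi(\cdot,\theta)$.

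**LEMMA A.1:** Under A.2(a,b),

$$\operatorname{var}(P_Bg)\le C\|g\|^2/|B|, \tag{a.1}$$

$$P\big(|P_Bg-EP_Bg|>y\sup|g|\big)\le2\exp(-c|B|y^2). \tag{a.2}$$

**PROOF:** Ibragimov's (1962) inequality bounds the absolute covariance at lag $l$ by $2\phi_l^{1/2}$ times the product of the $L_2$ norms. This is at most $2K\phi_l^{1/2}\|g\|^2$, which gives (a.1). Also,

$$|E[g(Z_{t+l})\mid Z_1,\dots,Z_t]-Eg(Z_{t+l})|\le2\phi_l\sup|g|.$$

Reveal the observations in $B$ in order. The Doob martingale of $\sum_{t\in B}g(Z_t)$ then has increments bounded by $C\sup|g|$, and Azuma's inequality gives (a.2). ∎

**PROOF OF THEOREM 2.2:** Decreasing $b$ weakens A.2, so we may assume $b\le1/(2s+2)\le1/6$.

*Step 1: A good event.* For dyadic $h\le1$, partition $[-1,1)^k$ into half-open cubes of side $h$. Let $T_h(z,\theta)$ be the Taylor polynomial of $\psi(z,\cdot)$ of degree $s-1$ at the center of the cube containing $\theta$. Then $|\psi-T_h|\le Ch^s$. Let $\mathcal G=n^{-1}\mathbb Z^k\cap[-1,1)^k$.

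By (a.2) and a union bound, with probability at least $1-1/n$,

$$|P_Bg-EP_Bg|\le C\sup|g|\sqrt{\log n/|B|} \tag{a.3}$$

for all intervals $B\subset(0,n]$ and all components $g$ of $\psi(\cdot,\theta)$, $\nabla\psi(\cdot,\theta)$ and $(T_h-T_{2h})(\cdot,\theta)$, where $\theta\in\mathcal G$ and $1/n\le h\le1/2$.

On this event, A.2(b) and smoothness show that $S_n-\Psi$ and its gradient are uniformly $o(1)$ on $\Theta$. The same is true of $ES_n-\Psi$. Both $S_n$ and $ES_n$ therefore satisfy the inequality in A.2(c) with $2K$ in place of $K$. Both point inward on the sphere $|\theta-\theta^*|=1/2$. By Brouwer's theorem each has a zero, which is unique and within $o(1)$ of $\theta^*$. Moreover,

$$|\theta-\tilde\theta_n|\le2K|S_n(\theta)|\qquad(\theta\in\Theta). \tag{a.4}$$

By (a.1), $S_n(\theta_n^*)=O_P(n^{-1/2})$. Integrating $\nabla S_n$ between the two zeros proves part (a). On the event (a.3) we also have $|\tilde\theta_n-\theta_n^*|\le C\sqrt{\log n/n}$.

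*Step 2: Blocks and active cubes.* Put $t_0=0$ and $t_1=\lceil\log^2n\rceil$. While $n-t_j>n^{7/10}$, put

$$t_{j+1}=\min\{2t_j,\lfloor(n+t_j)/2\rfloor\}.$$

Then finish with $t_J=n$, so that $J=O(\log n)$. Block $j$ is $(t_{j-1},t_j]$, with length $l_j$ and averaging operator $P_j$. For $1\le j<J$,

$$l_j\asymp l_{j+1}\asymp t_j(n-t_j)/n,\qquad n-t_j\ge n^{7/10}/2,\qquad\sqrt{\log n/l_j}\le Ct_j^{-b}.$$

Let $r_j=t_j^{-b}(n-t_j)/n$. Since $S_n-S_t=\frac{n-t}n(P_{(t,n]}-P_{(0,t]})\psi$, A.2(b) and (a.3) give

$$\max_{\mathcal G}|S_n-S_{t_j}|\le Cr_j\qquad(1\le j\le J). \tag{a.5}$$

For $1\le j<J$ let $R_{j+1}$ be the dyadic number in $[C_1r_j,2C_1r_j)$, and let $R_1=R_2$. The constant $C_1$ is chosen in Step 5. The $R_j$ are nonincreasing and uniformly $o(1)$. Also $R_j\asymp r_j$ for $j<J$, and $R_J\asymp n^{-b-3/10}$.

At the end of block $j$ the algorithm will compute a point $\hat\theta^{(j)}$. The *active cubes* of block $j+1$ are the cube of side $R_{j+1}$ containing this point and its neighbors. In block 1, all cubes of side $R_1$ are active. The total number of active cubes is $\lesssim1$.

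*Step 3: What is recorded.* Put $D_h=T_h-T_{2h}$ for $R_J\le h<R_1$, and $D_{R_1}=T_{R_1}$. Then $T_{R_i}=\sum_{h\ge R_i}D_h$. Let $j(h)$ be the first $j$ with $R_j\le h$. For $i\ge j(h)$, summation by parts gives

$$\sum_{t\le t_i}D_h(Z_t,\theta)=\sum_{j<j(h)}t_j\Gamma_{j,h}(\theta)+t_{j(h)}P_{j(h)}D_h(\cdot,\theta)+\sum_{j(h)<j\le i}l_jP_jD_h(\cdot,\theta), \tag{a.6}$$

where $\Gamma_{j,h}(\theta)=(P_j-P_{j+1})D_h(\cdot,\theta)$.

For $j\ge j(h)$, the function $P_jD_h$ is a single polynomial on each active cube of block $j$. We record its coefficients.

For $j<j(h)$ and each active cube $Q$ of block $j$, we record a summary during blocks $j$ and $j+1$. It will determine $\Gamma_{j,h}$ on $Q\cap\mathcal G$ to within

$$\epsilon_j=t_j^{-1/2}/\log^3n.$$

*Step 4: The cost of one summary.* Fix a nonrandom triple $(j,h,Q)$, where $Q$ has side $R_j>h$. Write $t=t_j$, $\rho=t^{-b}$ and $N=(\rho/h)^k$. As $\theta$ ranges over $Q$, the components of $D_h(\cdot,\theta)$ span a subspace of $L_2(\mu)$ of dimension $d\le C(R_j/h)^k$. By Step 2,

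$$(R_j/h)^k\le CN,\qquad d/l_j\le CN/t. \tag{a.7}$$

There are four ways to form the summary.

(i) *Record nothing.* By A.2(b) and (a.3), $|\Gamma_{j,h}|\le Ch^s\rho$. If this bound is at most $\epsilon_j$, use the estimate zero.

(ii) *Record all coefficients* of the piecewise polynomial $\Gamma_{j,h}$ on $Q$. This takes $O(N)$ numbers.

(iii) *Record a subsample.* Use the seed to select $q$ observations from each of the two blocks, uniformly with replacement. Given the data, Hoeffding's inequality bounds the error on $Q\cap\mathcal G$ by $Ch^s\sqrt{\log n/q}$, with probability at least $1-1/n$. Thus $q\lesssim1+th^{2s}$ suffices.

(iv) *Record a random projection.* Let $e=(e_1,\dots,e_d)'$ be an orthonormal basis of the subspace, and put $\xi=(P_j-P_{j+1})e$. Each component of $\Gamma_{j,h}(\theta)$ equals $y'\xi$ for a known vector $y$ with $|y|\le Ch^s$. Bessel's inequality and A.2(b) give $|E\xi|\le C\rho$. By (a.1) and (a.7),

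$$E|\xi|^2\le C(\rho^2+N/t).$$

Hence, for any fixed $A$, we have $|\xi|^2\lesssim\rho^2+N/t$ with probability at least $1-(\log n)^{-A}$.

Let $\Sigma$ be a $q\times d$ matrix of independent signs taken from the seed. Record $\Sigma\xi$, which is a running sum. For a fixed vector $u$ and $0<\epsilon<1$, Achlioptas (2003) shows that

$$P\Big(\big||\Sigma u|^2/q-|u|^2\big|>\epsilon|u|^2\Big)\le2e^{-q\epsilon^2/12}.$$

Condition on the data and use polarization and a union bound. If $q\ge C\log n$, then with probability at least $1-1/n$,

$$|(\Sigma y)'(\Sigma\xi)/q-y'\xi|\le C|y||\xi|\sqrt{\log n/q}$$

for all $\theta\in Q\cap\mathcal G$. Thus $q\lesssim1+th^{2s}(\rho^2+N/t)$ suffices.

Use the cheapest method. If $h\ge\rho$, method (ii) costs $O(1)$. Otherwise write $h=\rho t^{-\nu}$, so that $h^s\rho=t^{-1/2+\Delta/2-s\nu}$. If $\nu>\Delta/(2s)$ and (i) is unavailable, then $h$ is within a polylogarithmic factor of its value at $\nu=\Delta/(2s)$. We may therefore restrict attention to $0\le\nu\le\Delta/(2s)$. Up to logarithmic factors, the cost is $t$ raised to the positive part of

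$$\min\big\{k\nu,\ 1-2sb-2s\nu,\ \max[\Delta-2s\nu,\ (k-2s)\nu-2sb]\big\}.$$

This expression equals

$$\max\big\{\min(k\nu,\Delta-2s\nu),\ \ \min(1,k\nu)-2s\nu-2sb\big\}.$$

The first entry is at most $k\Delta/(k+2s)$. The second is negative if $k\le2s$, and otherwise is largest at $\nu=\min(1/k,\Delta/(2s))$. So each summary uses $\lesssim t^\kappa\le n^\kappa$ numbers.

Each number needs only $O(\log n)$ bits. Indeed, $E|e(Z_u)|^2\le Kd\le Cn^k$ for every $u$, so all summands are bounded by a fixed power of $n$ with probability at least $1-1/n$. Clip them at that level. Round the summands and the stored observations to multiples of a sufficiently small fixed power of $1/n$. Since $D_h$ is uniformly Lipschitz in $z$, rounding changes each estimate by at most $n^{-2}$. The total memory is therefore $\lesssim n^\kappa$.

*Step 5: Accuracy.* Consider the triples $(j,h,Q)$ for which either $j=1$ or $Q$ lies within distance $4\sqrt kR_j$ of $\theta_n^*$. This family is nonrandom and has $\lesssim1$ members. Define a summary for each of them, whether or not it turns out to be active. If $A$ is large enough, then with probability $1-o(1)$ the bound (a.3) holds and all these summaries are accurate. We work on this event.

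At the end of block $i$, substitute the records in (a.6), sum over $h\ge R_i$, and divide by $t_i$. This defines a function $\hat S_i$ on the grid points that lie in an active cube of every block $j\le i$. Let $\hat\theta^{(i)}$ minimize $|\hat S_i|$ over these points, and let $\hat\theta_n=\hat\theta^{(J)}$.

Let $\theta^\circ$ be a grid point nearest to $\tilde\theta_n$. We show by induction that $\theta^\circ$ lies in an active cube of every block, and that only triples from the above family are used. Both claims hold for block 1. If they hold through block $i$, then on the domain of $\hat S_i$,

$$|\hat S_i-S_{t_i}|\le E_i:=CR_i^2+Ct_i^{-1/2}/\log n,$$

because there are $O(\log^2n)$ pairs $(j,h)$ and $t_j\epsilon_j\le t_i^{1/2}/\log^3n$. Combining $|\hat S_i(\hat\theta^{(i)})|\le|\hat S_i(\theta^\circ)|$ with (a.4) and (a.5) gives

$$|\hat\theta^{(i)}-\theta^\circ|\le C_2(r_i+E_i+1/n), \tag{a.8}$$

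where $C_2$ does not depend on $C_1$.

Take $C_1=2C_2$. Uniformly in $i<J$ we have $E_i+1/n=o(r_i)$, so the right side of (a.8) is at most $R_{i+1}$. Since also $|\theta^\circ-\theta_n^*|=o(R_J)$, both claims hold for block $i+1$.

Finally, $r_J=0$ and $R_J^2=O(n^{-3/5})$. Hence (a.8) yields $|\hat\theta_n-\tilde\theta_n|\le Cn^{-1/2}/\log n$. ∎

**PROOF OF THEOREM 3.1:** We use Proposition 3.2, which is proved next. We may take $m=\lfloor n^{\kappa'}\rfloor$. Put $\rho=n^{-b}$, $n_1=\lfloor n/2\rfloor$ and $\alpha=n_1/n$.

For a constant $\nu>0$ to be chosen, let $M=\lfloor n^\nu\rfloor$ and $N=M^k$. Let $h=2^{-j}$ lie in $(\rho/(2M),\rho/M]$. Then

$$a_j\asymp n^{-s(b+\nu)}/\log^2n.$$

Given $i\in\{1,\dots,M\}^k$ and a function $u(x_0,v)$ with $|u|\le\rho$, define a process $\Pi(u,i)$ by

$$g_t=u\quad(t\le n_1),\qquad g_t=\frac{h\,i'w}{1-\alpha}\quad(n_1<t\le n),\qquad g_t=0\quad(t>n).$$

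It satisfies B.2 with $\sup|g_t|\le2k\rho$. Since $w$ is centered and independent of $(x_0,v)$,

$$ES_n(\delta)=hi-\delta+\alpha\Lambda_u(\delta),\qquad\Lambda_u(\delta)=E[u(x_0,v)\,v\,F'(x_0+v'\delta)].$$

Both $\Lambda_u$ and its Lipschitz constant are $O(\rho)$. The equation $\delta_n^*=hi+\alpha\Lambda_u(\delta_n^*)$ therefore gives

$$|\delta_n^*-hi-\alpha\Lambda_u(hi)|\le C\rho|\Lambda_u(hi)|. \tag{a.9}$$

If $u=A(v)\cos(2\pi[2^jx_0+B(v)])$, integration over $x_0$ gives

$$\Lambda_u(hi)=\tfrac12a_jE\big[A(v)\,v\cos(2\pi[v'i-B(v)])\big]. \tag{a.10}$$

*Case 1: $\kappa'$ is below the first term of (1.2).* Choose $\kappa'/k<\nu<\Delta/(k+2s)$. Partition $[1,2]^k$ into $N_1=(20kM)^k$ congruent cubes $Q$, carrying independent random signs $\sigma_Q$. Take $B=0$ and $A(v)=\rho\sigma_Q/v_1$ on $Q$. By (a.10), the first component of $\Lambda_u(hi)$ is $\zeta\xi_i$, where

$$\zeta=\frac{\rho a_j}{2\sqrt{N_1}},\qquad\xi_i=\sqrt{N_1}\sum_Q\sigma_Q\int_Q\cos(2\pi v'i)\,dv.$$

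The same formula gives $E|\Lambda_u(hi)|^2\le C\zeta^2$. Choose $0<\eta<[\Delta-(k+2s)\nu]/2$, so that $n^{-1/2+\eta}=o(\zeta)$.

The functions $\cos(2\pi v'i)$ are orthogonal, with squared norm $1/2$. Each oscillates by at most $\pi/10$ on each $Q$. The variance of $\xi_i$ is the squared norm of the projection of this cosine onto the functions constant on each $Q$. Hence $2/5\le E\xi_i^2\le1/2$. Since $E\xi_i^4\le3(E\xi_i^2)^2$, Hölder's inequality gives $E|\xi_i|\ge\sqrt{2/15}$.

Generate all the processes from common regressors and common independent uniform variables. Let $\tau_i\in\{-1,1\}$ be the sign of the first component of $\hat\delta_n-hi$ under $\Pi(u,i)$. Condition on the common variables and the seed. The vector $\tau$ then depends on $\sigma$ only through $W_{n_1}$, so it takes at most $2^m$ values.

For each fixed sign vector $\tau$, the sum $\sum_i\tau_i\xi_i$ is a Rademacher sum with variance at most $N/2$. The usual bound on the expected maximum of $2^m$ such sums gives

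$$N^{-1}\sum_iE\tau_i\xi_i\le\sqrt{m/N}\to0. \tag{a.11}$$

Let $\mathcal E_i$ be the event that $|\hat\delta_n-\delta_n^*|\ge n^{-1/2+\eta}$ under $\Pi(u,i)$. Outside $\mathcal E_i$, (a.9) shows that $\tau_i\xi_i<0$ forces

$$|\xi_i|\le C\big[n^{-1/2+\eta}+\rho|\Lambda_u(hi)|\big]/\zeta.$$

The right side has expectation $o(1)$, uniformly in $i$. Applying the Cauchy-Schwarz inequality on $\mathcal E_i$, we get

$$E\tau_i\xi_i\ge\sqrt{2/15}-\sqrt{2P(\mathcal E_i)}-o(1).$$

With (a.11) and Jensen's inequality, this gives $N^{-1}\sum_iP(\mathcal E_i)\ge1/15-o(1)$. Some fixed pair $(\sigma,i)$ therefore has failure probability at least $1/16$.

*Case 2: $\kappa'$ is below the second term of (1.2).* Then $k>2s$. Choose $0<\nu<\min(1/k,\Delta/(2s))$ and $\eta>0$ such that

$$\kappa'+5\eta\le(k-2s)\nu-2sb,\qquad2\eta+s\nu\le\Delta/2.$$

Put

$$\gamma=n^{-1/2+2\eta+s(b+\nu)},\qquad\chi_i=\cos(2\pi[2^jx_0+v'i])/v_1.$$

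Then $\gamma\le\rho$. The cosines are orthogonal and $v_1\ge1$, so the $\chi_i$ satisfy the conditions of Proposition 3.2. Also $N\le n_1$ and $\gamma^2mn/N=O(n^{-\eta})$.

Apply the proposition to the first $n_1$ observations and average over the seed. For some $i$, the laws of $(W_{n_1},\omega)$ under $\Pi(0,i)$ and $\Pi(\gamma\chi_i,i)$ are within $1/5$ in total variation. The later observations are independent of this pair and have the same law under both processes. The two laws of $\hat\delta_n$ are therefore also within $1/5$.

By (a.9) and (a.10), the two targets are at least $\gamma a_j/5>2n^{-1/2+\eta}$ apart. So the two failure probabilities sum to at least $4/5$. ∎

**PROOF OF PROPOSITION 3.2:** All expectations are under $P_0$. Let $\lambda=\lfloor\log_2n\rfloor+1$ and $\beta=1/(10\lambda)$. The letter $I$ ranges over the dyadic intervals $(u2^l,(u+1)2^l]\subset(0,n]$, where $u,l\ge0$ are integers. There are at most $2n$ of them, with total length at most $n\lambda$. Each $(0,t]$ is a disjoint union of at most $\lambda$ of them.

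*Step 1: Truncation.* Fix $i$ and suppress it where convenient. Define functions of the state by $L_0=1$ and

$$L_t=\min\big\{1.1,\ E[L_{t-1}(1+\gamma Y_t\chi_i(X_t))\mid W_t]\big\}.$$

The likelihood ratio of one observation is $1+\gamma Y_t\chi_i(X_t)$. By induction, $L_t(w)P_0(W_t=w)\le P_i(W_t=w)$ for every state $w$. Hence

$$d_i\le0.1+1-EL_n.$$

Put $y_t=\gamma L_{t-1}Y_t\chi_i(X_t)$ and $A_t=E[y_1+\dots+y_t\mid W_t]$. For $u\le t$, the first $u$ observations are conditionally independent of $W_t$ given $W_u$. So every bounded function $G$ of them satisfies

$$E[G\mid W_t]=E\big[E[G\mid W_u]\mid W_t\big]. \tag{a.12}$$

In particular, $A_t=E[A_{t-1}+y_t\mid W_t]$. The variables $B_t=1+A_t-L_t$ therefore satisfy $B_0=0$ and

$$B_t=\max\{A_t-0.1,\ E[B_{t-1}\mid W_t]\},\qquad EB_n=1-EL_n.$$

Define

$$D_{I,i}=E\Big[\sum_{t\in I}y_t\,\Big|\,W_{\max I}\Big],\qquad\bar B_t=E\Big[\sum_{I\subset(0,t]}(D_{I,i}-\beta)_+\,\Big|\,W_t\Big].$$

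Decomposing $(0,t]$ and using (a.12) gives $A_t-0.1\le\bar B_t$. Equation (a.12) also gives $E[\bar B_{t-1}\mid W_t]\le\bar B_t$. Thus $B_t\le\bar B_t$ by induction, and

$$d_i\le0.1+\sum_IE(D_{I,i}-\beta)_+. \tag{a.13}$$

*Step 2: A uniform bound on quadratic variations.* Let $v_{t,i}=L_{t-1,i}\chi_i(X_t)$, so that $|v_{t,i}|\le2$. For nonempty $S\subset\{1,\dots,N\}$, let $v_t(S)$ be the average of $v_{t,i}$ over $i\in S$. Write $E_{t-1}$ for expectation given the first $t-1$ observations. The hypothesis on the $\chi_i$ gives $E_{t-1}v_t(S)^2\le4/|S|$.

We claim that, with probability at least $1-n^{-4}$,

$$\sum_{t\in I}v_t(S)^2\le C\Big(\frac{|I|\log n}{|S|}+\log^3n\Big)\qquad\text{for all }I\text{ and }S. \tag{a.14}$$

For dyadic $\epsilon\in[1/n,1]$ let $q=\lceil C_0\epsilon^{-2}\log n\rceil$. For a tuple $\tau\in\{1,\dots,N\}^q$, let $v_t(\tau)$ be the average of $v_{t,i}$ over its entries. Put

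$$J_t(\tau)=1\{|v_t(\tau)|>\epsilon/2\}.$$

Since $E_{t-1}e^{J_t}\le\exp(2E_{t-1}J_t)$, the variable $\exp\sum_{t\in I}(J_t-2E_{t-1}J_t)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-n^{-4}$,

$$\sum_{t\in I}J_t(\tau)\le2\sum_{t\in I}E_{t-1}J_t(\tau)+q\log N+7\log n \tag{a.15}$$

for all $\epsilon$, $I$ and $\tau$.

Fix such an outcome and a set $S$, and average (a.15) over $\tau$ uniform on $S^q$. Take $C_0$ large. By Hoeffding's inequality, for any vector with entries in $[-2,2]$, the averages over $\tau$ and over $S$ differ by more than $\epsilon/4$ for at most a fraction $1/n$ of the tuples.

The average of $J_t(\tau)$ is therefore at least $\frac12\,1\{|v_t(S)|>\epsilon\}$. By Fubini's theorem and Chebyshev's inequality, the average of $E_{t-1}J_t(\tau)$ is at most $64/(\epsilon^2|S|)+1/n$. Hence

$$\epsilon^2\,\#\{t\in I:|v_t(S)|>\epsilon\}\le C\big(|I|/|S|+\log^2n\big).$$

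Summing over the at most $\lambda$ values of $\epsilon$ proves (a.14), since terms with $|v_t(S)|\le2/n$ contribute at most $4/n$.

*Step 3: The memory constraint.* Fix $I$. For each value $w$ of $W_{\max I}$ define the nonrandom set $S_w=\{i:D_{I,i}(w)>\beta\}$, and put

$$G_w=\sum_{t\in I}Y_t\sum_{i\in S_w}v_{t,i},\qquad V_w=\sum_{t\in I}\Big(\sum_{i\in S_w}v_{t,i}\Big)^2.$$

On the event (a.14), $V_w$ is at most the nonrandom number

$$\bar V_w=C\big(|S_w||I|\log n+|S_w|^2\log^3n\big).$$

Given $X_t$ and the past, $Y_t$ is a fair sign. So $\exp(aG_w-a^2V_w/2)$ has mean at most one for every real $a$. Consequently,

$$P\big(G_w>\sqrt{10m\bar V_w},\ V_w\le\bar V_w\big)\le e^{-5m}.$$

There are at most $2^m$ states, and $m\ge\log n$. With probability at least $1-2n^{-4}$, we thus have for all $w$

$$\gamma G_w\le C\gamma\sqrt{m|S_w||I|\log n}+C\gamma|S_w|\sqrt{m\log^3n}\le\tfrac12\beta|S_w|+C\gamma^2m|I|\log^2n.$$

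The last step uses the arithmetic-geometric mean inequality for the first term. For the second it uses $\gamma^2m\le\log^{-6}n$, which follows from (3.1) and $N\le n$. On the exceptional event we still have $\gamma|G_w|\le2n^2$.

Evaluate these bounds at $W=W_{\max I}$. By the definition of $D_{I,i}$,

$$H_I:=E\sum_{i\in S_W}D_{I,i}=\gamma EG_W,\qquad H_I\ge\beta E|S_W|.$$

Therefore $H_I\le\frac12H_I+C\gamma^2m|I|\log^2n+4n^{-2}$, and so

$$\sum_iE(D_{I,i}-\beta)_+\le H_I\le C\gamma^2m|I|\log^2n+8n^{-2}.$$

Sum over $I$ and use (a.13) and (3.1):

$$N^{-1}\sum_id_i\le0.1+\frac{C\gamma^2mn\log^3n}{N}+\frac{16}n\le\frac15.\qquad∎$$

**PROOF OF COROLLARY 3.3:** Consider first a sequence of estimators with at most $n^{\kappa'}$ bits. Suppose that $g_1,\dots,g_{n_0}$ have been chosen. Modify the estimator for sample size $n$ so that it replaces its first $n_0$ observations by draws from the chosen laws, using the seed. Apply Theorem 3.1 to the modified estimator, and adopt the resulting $g_t$ for $n_0<t\le n$.

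The original estimator on the spliced process has the same law as the modified estimator on the process supplied by the theorem. Splicing changes $ES_n$ by $O(n_0/n)$. By strong monotonicity it changes $\delta_n^*$ by $O(n_0/n)$ as well. For large $n$ the error is therefore at least $\frac12n^{-1/2+\eta}$ with probability at least $1/16$. Repeat with $n$ in place of $n_0$, and decrease $\eta$ to absorb the factor $\frac12$.

For (3.2), let $L$ be the Lipschitz constant of $H_t(z,\cdot)$. After each step, round the state to an $n^{-L-2}$-net of the compact state set. This takes $O(\log n)$ bits. The projection is nonexpansive, so the final discrepancy is at most

$$n\cdot n^{-L-2}\prod_{t\le n}\Big(1+\frac L{t+1}\Big)=O(1/n).$$

The first part applies to the rounded recursion. Since $G$ is Lipschitz, the conclusion carries over to (3.2) with a smaller $\eta$. ∎

**PROOF OF COROLLARY 4.1:** The function $\psi=\nabla_\delta f\,(y-f)$ has $s$ continuous derivatives, so A.1 holds. Apply Theorem 2.2 with $\kappa=0$. ∎

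## REFERENCES

Achlioptas, D. (2003). Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences* 66, 671-687.

Andoni, A., C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff (2020). Streaming complexity of SVMs. arXiv:2007.03633.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. *Conference on Learning Theory*.

Frostig, R., R. Ge, S. M. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *Conference on Learning Theory*. arXiv:1412.6606.

Gallant, A. R. and H. White (1988). *A Unified Theory of Estimation and Inference for Nonlinear Dynamic Models*. Basil Blackwell.

Garg, S., P. K. Kothari, P. Liu and R. Raz (2021). Memory-sample lower bounds for learning parity with noise. *APPROX/RANDOM*.

Huggins, J. H., R. P. Adams and T. Broderick (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

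Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349-382.

Kuan, C.-M. and H. White (1990). Recursive M-estimation, nonlinear regression and neural network learning with dependent observations. Working paper.

Li, Y., H. Lin and D. P. Woodruff (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *Symposium on Discrete Algorithms*. arXiv:2211.07132.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177, 55-73.

*Memory-Sample Tradeoffs in High-Dimensional Statistics* (2027). Preprint, arXiv:2612.42591.

Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 838-855.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. *Symposium on Foundations of Computer Science*.

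Rudelson, M. and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61, 1025-1045.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Advances in Neural Information Processing Systems* 27.
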